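\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm F}

\title{Sharp Error in Nearly-Linear Time for\\ Gaussians with Huber Contamination:\\ Mean Estimation and Linear Regression}
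\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the mean of $\cN(\mu,I_d)$ under Huber contamination of rate $\eps$. Even with unlimited data and time, no estimator can guarantee error below $b(\eps)=\Phi^{-1}\big(\frac1{2(1-\eps)}\big)$, the bias of the univariate median. We show that this error can be approached at nearly the cost of the sample mean. For every fixed $\gamma>0$ and all $\eps$ bounded away from $1/2$, our algorithm has error at most $(1+\gamma)b(\eps)$ with probability $1-\delta$, uses the optimal number $n=O((d+\log(1/\delta))/\eps^2)$ of samples, and runs in time $\tilde O(nd)$. The dependence on $1/\gamma$ is polynomial. With polylogarithmically more samples, one pass and $\tilde O(d)$ memory suffice. This improves the error, the sample size, the runtime and the range of $\eps$ in the main theorem of Diakonikolas, Kane, Pensia and Pittas (2023). In their setting for linear regression, we obtain the sharp error $(1+\gamma)\frac\pi2\sigma\eps$ with the same sample size and runtime. The main tool is a certificate that is quadratic in the unknown direction of the error, and can therefore be found by spectral methods, but loses no constant factor.
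\end{abstract}

\section{Introduction}

A robust estimator is judged by how far outliers can move it, how many samples it needs, and how much it costs to compute. In one dimension the median of Gaussian data is optimal on all three counts. This paper asks how much of that survives in high dimensions, in the model of Huber~\cite{Hub64}.

\begin{definition}[Huber Contamination Model]
Let $0<\eps<1/2$. An \emph{$\eps$-corrupted version} of a distribution $G$ is a mixture $P=(1-\eps)G+\eps B$ with $B$ arbitrary. The algorithm knows $\eps$ and receives independent samples from $P$. Draws from $G$ are inliers and draws from $B$ are outliers.
\end{definition}

For $G=\cN(\mu,I_d)$ there is a classical limit on accuracy~\cite{Hub64,HS93}. Let $\Phi$ be the standard normal distribution function, and put
\[
b(\eps):=\Phi^{-1}\Big(\frac1{2(1-\eps)}\Big)=\sqrt{\frac\pi2}\,\eps+O(\eps^2).
\]
If $\|\mu\|=b(\eps)$, the pointwise maximum of the densities of $\cN(\mu,I)$ and $\cN(-\mu,I)$ has mass $2\Phi(b(\eps))=1/(1-\eps)$. After normalization it is an $\eps$-corrupted version of both. So every estimator errs by at least $b(\eps)$, with probability at least $1/2$, for one of the two means. For $d=1$ the median matches this bound as $n\to\infty$.

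In high dimensions, Diakonikolas, Kamath, Kane, Li, Moitra and Stewart~\cite{DKKLMS18} came arbitrarily close to error $\sqrt\pi\,\eps\approx\sqrt2\,b(\eps)$ for small $\eps$, using polynomial time and samples. Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP23} gave a much faster algorithm with an unspecified constant. For $\eps$ below a small constant and $c\in(0,1)$, it has error $O(\eps/c)$, uses $(d+\log(1/\delta))\polylog(d/\eps)/\eps^2$ samples, and takes time $\tilde O(nd+\eps^{-2-c})$. These results leave the following question.
\begin{center}
\emph{Can the accuracy of the univariate median be matched in every dimension,\\ in nearly-linear time and with the optimal number of samples?}
\end{center}

The same question arises for regression.

\begin{definition}[Gaussian Linear Regression]\label{def:reg}
For unknown $\beta\in\R^d$ and $\sigma>0$, an inlier is a pair $(X,y)$ in which $X\sim\cN(0,I_d)$ and, given $X$, $y\sim\cN(\beta^\top X,\sigma^2)$.
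\end{definition}

Here error $\frac\pi2\sigma\eps$ is unavoidable (see Section~\ref{sec:reg}). The algorithm of~\cite{DKPP23} has error $O(\sigma\eps/c)$, and its sample size is multiplied by $\log(1/\delta)$ to reach confidence $1-\delta$. Making this dependence additive is posed there as an open problem.

\subsection{Our Results}

Throughout, $\gamma\in(0,1]$, $\delta\in(0,1/2)$ and $L:=\gamma^{-1}\log(d/(\eps\delta))$.

\paragraph{Robust Mean Estimation} The answer to the question is yes, up to a factor $1+\gamma$.

\begin{theorem}[Sharp Error in Nearly-Linear Time]\label{thm:main}
For every $\eps_0<1/2$ there are a constant $C$ and an algorithm with the following guarantee. Given $\eps\in(0,\eps_0]$, $\gamma$, $\delta$, and
\[
n\ge C\,\frac{d+\log(1/\delta)}{\gamma^{12}\eps^2}
\]
samples from an $\eps$-corrupted version of $\cN(\mu,I_d)$, it runs in time $nd\,\poly(L)$ and returns $\widehat\mu$ such that, with probability at least $1-\delta$,
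\[
\|\widehat\mu-\mu\|\le(1+\gamma)\,b(\eps).
\]
\end{theorem}

For fixed $\gamma$ the sample size is optimal up to a constant, because error $O(\eps)$ requires $\Omega((d+\log(1/\delta))/\eps^2)$ samples even without outliers. Taking $\gamma=1/\log(3d/\eps)$ gives error $(1+o(1))b(\eps)$ at a polylogarithmic cost. The table compares the results for fixed $\gamma$ and $\delta$.

\begin{center}
\begin{tabular}{lllll}
\toprule
 & Error for small $\eps$ & Samples & Time & Range of $\eps$\\
\midrule
\cite{DKKLMS18} & $(\sqrt\pi+\gamma)\eps$ & $\poly(d/\eps)$ & $\poly(d/\eps)$ & small\\
\cite{DKPP23} & $O(\eps/c)$ & $\tilde O(d/\eps^2)$ & $\tilde O(nd+\eps^{-2-c})$ & small\\
Theorem~\ref{thm:main} & $(\sqrt{\pi/2}+\gamma)\eps$ & $O(d/\eps^2)$ & $\tilde O(nd)$ & up to any $\eps_0<1/2$\\
\bottomrule
\end{tabular}
\end{center}

The algorithm does not need to store the data.

\begin{theorem}[One Pass]\label{thm:stream}
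The error guarantee of Theorem~\ref{thm:main} is also achieved by an algorithm that makes one pass over $d\,\poly(L)/\eps^2$ samples, stores $d\,\poly(L)$ real numbers, and spends time $d\,\poly(L)$ per sample.
\end{theorem}

In comparison, the streaming version in~\cite{DKPP23} has error $O(\eps/c)$, reads $\poly(d/\eps)$ samples, and uses memory $\tilde O(d+\poly(1/\eps))$.

\paragraph{Robust Linear Regression} The regression theorem of~\cite{DKPP23} assumes that a preliminary estimate has been subtracted, so that $\|\beta\|=O(\sigma\eps\log(1/\eps))$. We make an assumption of the same kind, which is weaker for fixed $\gamma$ and small $\eps$.

\begin{theorem}[Sharp Error for Regression]\label{thm:reg}
There are absolute constants $c,C>0$ and an algorithm with the following guarantee. Suppose that $\eps\le c\gamma$ and $\|\beta\|\le c\gamma^3\sigma\sqrt\eps$. Given $\eps,\gamma,\delta$ and $n\ge C(d+\log(1/\delta))/(\gamma^{12}\eps^2)$ samples from an $\eps$-corrupted version of the model in Definition~\ref{def:reg}, it runs in time $nd\,\poly(L)$ and returns $\widehat\beta$ with $\|\widehat\beta-\beta\|\le(1+\gamma)\frac\pi2\sigma\eps$ with probability at least $1-\delta$.
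\end{theorem}

In particular, the dependence on $\log(1/\delta)$ is additive in the setting of that theorem.

\subsection{Our Techniques}

The algorithms of~\cite{DKKLMS18,DKPP23} filter the data, use the sample mean outside a small subspace, and search exhaustively inside it. The factor $\sqrt2$ in~\cite{DKKLMS18} comes from covering the candidates in that subspace by a ball. Our algorithm neither splits the space nor searches exhaustively. It repeats a single step that moves the current estimate towards $\mu$.

Place the current estimate at the origin, and write $\mu=ru$ with $\|u\|=1$. If $r>b(\eps)$, the inliers alone put more than half of the mass of $P$ in the halfspace $\{u^\top z>0\}$. This test is sharp, but we do not know $u$ and cannot search over halfspaces. We replace the indicator of the halfspace by the nonnegative function $(1+u^\top z/\sqrt{q(z)})^2$, where $q(z)=a+z^\top Az$. For $q=(u^\top z)^2$ this is four times the indicator. For any positive even $q$, an elementary inequality gives
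\begin{equation}\label{eq:intro}
u^\top\E_P\Big[\frac z{\sqrt q}\Big]\ \ge\ 2(1-\eps)\Phi(r)-1-\frac12\int\frac{(u^\top z)^2-q}{q}\,d\nu_q ,
\end{equation}
where $\nu_q$ is the signed measure $P-(1-\eps)e^{r\sqrt q-r^2/2}\cN(0,I)$. The term $2(1-\eps)\Phi(r)-1$ is positive exactly when $r>b(\eps)$. So if the integral is small, the vector $\E_P[z/\sqrt q]$ points towards $\mu$.

The integral has two useful properties. It is quadratic in $u$, so matrix multiplicative weights can compete with the unknown $u$. It is also the derivative of a bounded potential as $q$ moves towards $(u^\top z)^2$. We repeatedly move $q$ towards the quadratic form proposed by multiplicative weights. Since the potential cannot grow indefinitely, the integral is small on average. The potential need not be concave for this argument.

The measure $\nu_q$ involves the unknown $r$, and we use an upper bound $R$ in its place. If $r$ is close to $R$, then \eqref{eq:intro} still applies. Otherwise a short step in any direction is harmless. Adding Gaussian noise and rescaling lets us keep $R=(1+\gamma)b(\eps)$ in every round.

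Each matrix exponential is approximated by a product whose factors are estimated from fresh samples. H\"older's inequality for Schatten norms shows that inverse-polylogarithmic relative accuracy per factor is enough, so $\tilde O(d/\eps^2)$ samples suffice. The analysis uses the inliers only through their characteristic function and its first two derivatives. An empirical distribution on $O(d/\eps^2)$ points reproduces these well enough, so resampling from a stored dataset removes all logarithms from the sample size. For regression, we show that $\mathrm{sign}(y)X$ satisfies the same condition.

\subsection{Related Work}

Efficient robust estimation in high dimensions began with~\cite{DKKLMS16,LRV16}. Tukey's median attains the minimax rate $\eps+\sqrt{d/n}$~\cite{CGR18}, but it is hard to compute and its bias is about $2b(\eps)$ for small $\eps$~\cite{CT02}. The fast algorithms of~\cite{CDG19,DHL19} have error $O(\eps\sqrt{\log(1/\eps)})$ for Gaussians. So does the one-pass algorithm of~\cite{DKPP22}, which reads $\tilde O(d^2/\eps^2)$ samples. Error $O(\eps)$ for sparse problems is obtained in~\cite{DKKPP24}. Rates as $\eps\to1/2$, up to constant factors, are studied in~\cite{CSS24,PN26}.

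\paragraph{Contamination Models} Our certificate uses the domination $P\ge(1-\eps)G$. If the adversary may also delete inliers, efficient statistical query algorithms cannot achieve error $O(\eps)$~\cite{DKS17}. The proof of Theorem~\ref{thm:main} does allow the outliers to be chosen after the inliers are seen, as in~\cite{DKKLMS18}.

\paragraph{Earlier Ideas Used Here} The statistics $z/\sqrt q$ and $zz^\top/q$ are regularized forms of those in Tyler's scatter estimator~\cite{Tyl87} and the Hettmansperger--Randles median~\cite{HR02}. Sketched matrix multiplicative weights is from~\cite{AK07}, and was applied to robust mean estimation in~\cite{DHL19}. Estimating each factor of a matrix product from a fresh batch is from~\cite{DKPP22}. Our update of $q$ is a Frank--Wolfe step, analyzed by the usual telescoping argument for nonconvex objectives~\cite{Lac16}. The statistic $\mathrm{sign}(y)X$ is standard in one-bit compressed sensing~\cite{PV13}, and reducing robust regression to nearly Gaussian mean estimation follows~\cite{DKPP23}.

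\section{Preliminaries}

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_\op$, $\|\cdot\|_\fr$ and $\|\cdot\|_p$ are the operator, Frobenius and Schatten norms, and $\langle X,Y\rangle=\tr(X^\top Y)$. We write $\E_0$ for expectation over $z\sim\cN(0,I)$, and $q$ for $q(z)$ inside expectations. Arithmetic on reals, elementary functions, and drawing a Gaussian or a random index have unit cost.

The number $\eps_0<1/2$ is fixed, and the constants in $C$, $c$, $O(\cdot)$ and $\lesssim$ depend only on it. In particular $\eps\le b(\eps)\lesssim\eps$. We set
\[
R:=(1+\gamma)b(\eps),\qquad \alpha:=c_0\gamma^2,\qquad \omega_r(y):=e^{r\sqrt y-r^2/2}.
\]
The small constant $c_0$ is chosen last. The constants in the error estimates below do not depend on it.

\subsection{Goodness Condition}

\begin{definition}[$\lambda$-Goodness]
Let $D(v):=\E_{X\sim G}[e^{iv^\top(X-\mu)}]-e^{-\|v\|^2/2}$. The distribution $G$ is \emph{$\lambda$-good} with respect to $\mu$ if it has finite second moments and the directional derivatives of $D$ satisfy
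\[
|\partial_e^jD(v)|\le\lambda(1+\|v\|^2)\qquad\text{for all }v\in\R^d,\ \|e\|=1,\ j\in\{0,1,2\}.
\]
\end{definition}

The Gaussian $\cN(\mu,I)$ is $0$-good. The two lemmas of this subsection are proved in Appendix~\ref{app}.

\begin{lemma}[Sample Complexity]\label{lem:sample}
Let $0<\lambda\le1$. Suppose that $G$ is $\lambda$-good with respect to $\mu$, and that $X-\mu$ is $O(1)$-subgaussian for $X\sim G$. With probability at least $1-\delta$, the empirical distribution of $n\ge C(d+\log(1/\delta))/\lambda^2$ samples from $G$ is $2\lambda$-good with respect to $\mu$.
\end{lemma}

\begin{definition}[Admissible Polynomial]
A polynomial $q(z)=a+z^\top Az$ is \emph{admissible} if $\alpha\le a\le1$, $A\succeq(a/d)I$ and $\tr A\le2$.
\end{definition}

An admissible $q$ satisfies $\|z\|^2/q(z)\le d/a\le d/\alpha$ for all $z$. Hence all expectations over outliers below are finite. Also, $\sqrt{q(z)}$ is $O(1)$-subgaussian for $z\sim\cN(0,I)$.

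\begin{lemma}\label{lem:good}
Let $G$ be $\lambda$-good with respect to $\mu$.
\begin{enumerate}[label=(\alph*)]
\item Let $\theta\in\R^d$ and $\tau\ge1$, and let $X\sim G$ and $g\sim\cN(0,I)$ be independent. The law of $(X-\theta)/\tau+\sqrt{1-\tau^{-2}}\,g$ is $4\lambda$-good with respect to $(\mu-\theta)/\tau$.
\item Let $\|\mu\|\le R$, $\|e\|=1$ and $j\in\{1,2\}$, and let $q$ be admissible. The expectations of $(e^\top z/\sqrt q)^j$ under $G$ and under $\cN(\mu,I)$ differ by $O(\lambda/\alpha^2)$.
\end{enumerate}
\end{lemma}

\subsection{Certificate Lemma}

The sharp constant comes from the following inequality.

\begin{claim}\label{cl:ineq}
For $x\in\R$, $s>0$ and $y=x/s$,
\[
\tfrac14(1+y)^2e^{x}+\tfrac14(1-y)^2e^{-x}\ \ge\ e^{|x|}+\tfrac12e^s(y^2-1).
\]
\end{claim}
\begin{proof}
Both sides are even and continuous in $x$, so assume $x>0$ and $x\ne s$. Since $\frac14(1+y)^2-1=\frac12(y^2-1)-\frac14(y-1)^2$, the left side minus the right side is
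\[
\tfrac12(y^2-1)(e^x-e^s)-\tfrac12(y-1)^2\sinh x
=\tfrac12(y-1)^2\Big[(x+s)\frac{e^x-e^s}{x-s}-\sinh x\Big].
\]
By convexity $\frac{e^x-e^s}{x-s}\ge\frac{e^x-1}x$. So the bracket is at least $e^x-1-\sinh x=\cosh x-1\ge0$.
\end{proof}

\begin{lemma}[Certificate Lemma]\label{lem:cert}
Let $P^*=(1-\eps)\cN(ru,I)+\eps B$ with $r>0$ and $\|u\|=1$. Let $q$ be admissible and $F(z):=(u^\top z)^2/q(z)-1$. Then
\[
u^\top\E_{P^*}\Big[\frac z{\sqrt q}\Big]\ \ge\ 2(1-\eps)\Phi(r)-1-\frac12\Big(\E_{P^*}[F]-(1-\eps)\E_0[\omega_r(q)F]\Big).
\]
\end{lemma}
\begin{proof}
Put $x=ru^\top z$, $s=r\sqrt{q(z)}$ and $y=x/s$. The function $f=\frac12(1+y)^2=1+y+\frac12F$ is nonnegative, so
\[
1+\E_{P^*}[y]+\tfrac12\E_{P^*}[F]\ \ge\ (1-\eps)\E_{\cN(ru,I)}[f]=(1-\eps)e^{-r^2/2}\,\E_0[e^xf].
\]
The map $z\mapsto-z$ preserves $\cN(0,I)$, fixes $s$, and negates $x$ and $y$. Thus we may replace $e^xf$ by the left side of Claim~\ref{cl:ineq}, which gives
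\[
e^{-r^2/2}\,\E_0[e^xf]\ \ge\ \E_0[e^{|x|-r^2/2}]+\tfrac12\E_0[\omega_r(q)F]=2\Phi(r)+\tfrac12\E_0[\omega_r(q)F].
\]
Combine the two displays.
\end{proof}

\subsection{Linear Algebraic Facts}

\begin{fact}[H\"older's Inequality; see~\cite{Bha97}]\label{f:holder}
If $p_1,\dots,p_N\in[2,\infty]$ and $\sum_i1/p_i=1/2$, then $\|X_1\cdots X_N\|_\fr\le\prod_i\|X_i\|_{p_i}$. If $\|X\|_\fr=\|Y\|_\fr=1$, then $\|XX^\top-YY^\top\|_1\le2\|X-Y\|_\fr$.
\end{fact}

\begin{fact}[Matrix Multiplicative Weights; see~\cite{AK07}]\label{f:mmw}
Let $X_1,\dots,X_T$ be symmetric $d\times d$ matrices with $\|X_t\|_\op\le w\le1$. Let $\rho_t$ be $\exp(\sum_{s<t}X_s)$ divided by its trace. Then $\lambda_{\max}(\sum_tX_t)\le\sum_t\langle X_t,\rho_t\rangle+Tw^2+\log d$.
\end{fact}

This form follows from the Golden--Thompson inequality and $e^{X_t}\preceq(1+w^2)I+X_t$.

\subsection{Concentration of Measure Facts}

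\begin{fact}[See~\cite{Tro15,Ver18,Pin94}]\label{f:conc}
Let $\delta',\eta\in(0,1/2)$ and $\ell=\log(d/\delta')$. Each of the following holds with probability at least $1-\delta'$.
\begin{enumerate}[label=(\alph*)]
\item If a random $d\times d$ matrix satisfies $0\preceq Y\preceq wI$ and $\|\E Y\|_\op\le v$, the mean of $m$ independent copies is within $O(\sqrt{wv\ell/m}+w\ell/m)$ of $\E Y$ in operator norm.
\item If a random vector has norm at most $w$, the mean of $m$ independent copies is within $O(w\sqrt{\ell/m})$ of its expectation.
\item If $V$ is fixed and $U$ is a $d\times k$ standard Gaussian matrix with $k\ge C\log(1/\delta')/\eta^2$, then $\big|\|VU\|_\fr^2-k\|V\|_\fr^2\big|\le(\eta/3)k\|V\|_\fr^2$.
\end{enumerate}
\end{fact}

\section{Nearly-Linear Time Algorithm for Robust Mean Estimation}

Most of this section concerns one round of the algorithm, in the following setting.

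\begin{setting}\label{set}
We can sample from $P=(1-\eps)G+\eps B$, where $G$ is $4\alpha^3\eps$-good with respect to $\mu=ru$, $\|u\|=1$ and $0\le r\le R$. We write $P^*:=(1-\eps)\cN(\mu,I)+\eps B$.
\end{setting}

\begin{theorem}[One Round]\label{thm:round}
In Setting~\ref{set}, Algorithm~\ref{alg:round} returns a vector $\Delta$ such that $\|\mu-\Delta\|\le(1-\alpha^4)R$ with probability at least $1-\delta(\alpha\eps/d)^5$. It makes one pass over $d\,\poly(L)/\eps^2$ samples, with memory and time per sample $d\,\poly(L)$.
\end{theorem}

\paragraph{Notation for the Algorithms} Let $\Lambda_0\ge200$ and $C_0$ be large constants, and set
\begin{gather*}
\eta=\alpha^2,\qquad T=\lceil\alpha^{-5}\log(3d)\rceil,\qquad p=\lceil T^2/\eta\rceil,\qquad \delta'=\delta(\alpha\eps/d)^{C_0},\\
\ell=\log(d/\delta'),\qquad k=\lceil C_0\ell/\eta^2\rceil,\qquad m=\lceil C_0T^3d\ell/(\alpha\eps^2)\rceil .
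\end{gather*}

\begin{algorithm}[ht]
\caption{One Round}\label{alg:round}
\begin{algorithmic}[1]
\State $q_*\gets1+\|z\|^2/d$ and $\Lambda\gets d$.
\While{$\Lambda>\Lambda_0$}\Comment{Stage 1}
 \State $q_0\gets q_*$.
 \For{$t=1,\dots,T$}
  \State $M_t\gets\textsc{Direction}(q_1,\dots,q_{t-1};\Lambda)$.
  \State $q_t\gets q_{t-1}+\frac{100}{\Lambda T}z^\top M_tz$.
 \EndFor
 \State $q_*\gets q_T$ and $\Lambda\gets\Lambda/2$.
\EndWhile
\State $q_0\gets\alpha q_*$.\Comment{Stage 2}
\For{$t=1,\dots,T$}
 \State $M_t\gets\textsc{Direction}(q_1,\dots,q_{t-1};\Lambda_0/\alpha)$.
 \State $q_t\gets(1-\alpha^3)q_{t-1}+\alpha^3(q_0+z^\top M_tz)$.
\EndFor
\State Draw fresh $z_1,\dots,z_m\sim P$, and set $\widehat h\gets\frac1{mT}\sum_{i=1}^m\sum_{t=1}^Tz_i/\sqrt{q_t(z_i)}$.
\State \Return $\Delta=\alpha^3\widehat h$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Direction}(q_1,\dots,q_{t-1};\Lambda)$}
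\begin{algorithmic}[1]
\State Let $U$ be a fresh $d\times k$ standard Gaussian matrix.
\For{$j=1,\dots,p$}
 \State Draw fresh $z_1,\dots,z_m\sim P$ and $g_1,\dots,g_m\sim\cN(0,I)$, and define implicitly
 \Statex \qquad\quad $\displaystyle\widehat K_j=\frac{\eta}{\Lambda\eps m}\sum_{s=1}^{t-1}\sum_{i=1}^m\Big(\frac{z_iz_i^\top}{q_s(z_i)}-(1-\eps)\min\{\omega_R(q_s(g_i)),T\}\frac{g_ig_i^\top}{q_s(g_i)}\Big)$.
 \State $U\gets(I+\widehat K_j/(2p))U$.
\EndFor
\State \Return $UU^\top/\|U\|_\fr^2$, stored through $U$.
\end{algorithmic}
\end{algorithm}

For admissible $q$, define
\[
H(q):=\frac1\eps\Big(\E_P\Big[\frac{zz^\top}q\Big]-(1-\eps)\E_0\Big[\omega_R(q)\frac{zz^\top}q\Big]\Big),\qquad S(q):=\E_B\Big[\frac{zz^\top}q\Big].
\]
The routine \textsc{Direction} approximates multiplicative weights with gain matrices $H(q_t)$. In the analysis we replace $P$ by $P^*$ and use the linear functional
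\[
\cL_q[f]:=\frac1\eps\Big(\E_{P^*}\Big[\frac fq\Big]-(1-\eps)\E_0\Big[\omega_R(q)\frac fq\Big]\Big)=\E_B\Big[\frac fq\Big]+\E_0\Big[\kappa(z,q)\frac fq\Big],
\]
where $\kappa(z,y):=\frac{1-\eps}\eps\big(e^{\mu^\top z-r^2/2}-\omega_R(y)\big)$. Since $r\le R\lesssim\eps$, the mean value theorem gives
\begin{equation}\label{eq:kappa}
|\kappa(z,y)|+y\,|\partial_y\kappa(z,y)|\ \lesssim\ e^{C(|u^\top z|+\sqrt y)}\qquad(y>0).
\end{equation}
If $y$ is at most the sum of two admissible polynomials, each fixed moment of the right side under $\cN(0,I)$ is $O(1)$.

Let $M\succeq0$ have trace one. Lemma~\ref{lem:good}(b) gives the first estimate below, and \eqref{eq:kappa} with Cauchy--Schwarz gives the second:
\begin{align}
\big|\langle H(q),M\rangle-\cL_q[z^\top Mz]\big|&\lesssim\alpha,\label{eq:HL}\\
\big|\cL_q[z^\top Mz]-\langle S(q),M\rangle\big|\le\E_0\Big[|\kappa(z,q)|\frac{z^\top Mz}q\Big]&\lesssim\frac1{q(0)}.\label{eq:LS}
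\end{align}
Call $q$ \emph{$\Lambda$-bounded} if it is admissible, $\|S(q)\|_\op\le\Lambda$ and $q(0)\ge1/\Lambda$. In that case $\Lambda\ge1$ and $\|H(q)\|_\op\lesssim\Lambda$.

\subsection{Deterministic Conditions}

For a call of \textsc{Direction} with output $M_t$, write
\[
K=\frac\eta\Lambda\sum_{s=1}^{t-1}H(q_s),\qquad W=\Big(I+\frac{\widehat K_p}{2p}\Big)\cdots\Big(I+\frac{\widehat K_1}{2p}\Big),\qquad \widetilde\rho_t=\frac{WW^\top}{\|W\|_\fr^2}.
\]

\begin{condition}\label{cond}
Every call of \textsc{Direction} whose input polynomials are $\Lambda$-bounded, for the $\Lambda$ passed to it, satisfies (i) and (ii). The vector $\widehat h$ satisfies (iii).
\begin{enumerate}[label=(\roman*)]
\item $\|\widehat K_j-K\|_\op\le\eta$ for all $j$.
\item The set $\mathcal E=\{z:|z^\top(M_t-\widetilde\rho_t)z|>\eta\,z^\top\widetilde\rho_tz\}$ has mass at most $(\alpha\eta/d)^2$ under both $B$ and $\cN(0,I)$.
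\item $\|\widehat h-\frac1T\sum_t\E_P[z/\sqrt{q_t}]\|\le\alpha\eps$.
\end{enumerate}
\end{condition}

\begin{lemma}\label{lem:cond}
Condition~\ref{cond} holds with probability at least $1-\delta(\alpha\eps/d)^5$.
\end{lemma}
\begin{proof}
Condition on everything that precedes a call, and let $q$ be one of its inputs. Since $\sqrt q$ is $O(1)$-subgaussian, the event $\omega_R(q)>T$ has Gaussian probability $O(\exp(-c\log^2T/\eps^2))$. By Cauchy--Schwarz, capping $\omega_R$ at $T$ changes $\E_0[\omega_R(q)zz^\top/q]$ in operator norm by
\[
O\big(\alpha^{-1}\exp(-c\log^2T/(2\eps^2))\big)\le\eps/(3T).
\]
The last inequality holds because $T\ge\alpha^{-5}$ is large.

The two kinds of summands in $\widehat K_j$ are positive semidefinite, have norm at most $Td/\alpha$, and have expectation of norm $O(\Lambda)$. By Fact~\ref{f:conc}(a), each of the two empirical means is within $\eps\Lambda/(3T)$ of its expectation, except with probability $\delta'$. Summing the three errors over fewer than $T$ inputs gives (i).

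Under (i) we have $\|\widehat K_j\|_\op<2p$, so $W$ is invertible. The matrix $W$ is independent of the initial $U$. Apply Fact~\ref{f:conc}(c) to $V=W$ and to $V=z^\top W$, with failure probability $(\delta')^2/2$ each. It shows that each fixed $z$ lies in $\mathcal E$ with probability at most $(\delta')^2$. By Fubini's theorem and Markov's inequality, both masses in (ii) are at most $\delta'\le(\alpha\eta/d)^2$, except with probability $2\delta'$.

Part (iii) is Fact~\ref{f:conc}(b) with $w=\sqrt{d/\alpha}$. There are $O(pT^2\log(3d))\le(d/\alpha)^{O(1)}$ events in total, so a union bound finishes the proof when $C_0$ is large.
\end{proof}

From now on we assume Condition~\ref{cond}. The next lemma is all that we need from \textsc{Direction}. It allows $q_t$ to depend on $M_t$.

\begin{lemma}[Regret]\label{lem:regret}
Suppose that $q_1,\dots,q_T$ are $\Lambda$-bounded and $M_t=\textsc{Direction}(q_1,\dots,q_{t-1};\Lambda)$. For every unit vector $e$,
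\[
\frac1T\sum_{t=1}^T\cL_{q_t}\big[(e^\top z)^2-z^\top M_tz\big]\le C(\alpha^2\Lambda+\alpha).
\]
\end{lemma}
\begin{proof}
Consider the $t$-th call, and let $\rho_t=\exp(K)/\tr\exp(K)$. We first compare $\widetilde\rho_t$ with $\rho_t$. We have $\|K\|_\op\le O(\eta T)\le T$. With $J=\exp(K/(2p))$, part (i) gives
\[
\Big\|I+\frac{\widehat K_j}{2p}-J\Big\|_\op\le\frac\eta{2p}+\frac{T^2}{4p^2}\le\frac\eta p .
\]
As $\|J^{-1}\|_\op\le2$, the $j$-th factor of $W$ equals $(I+E_j)J$ with $\|E_j\|_\op\le2\eta/p$. Expand the product. Each term contains $p$ copies of $J$ and some of the $E_j$. Apply Fact~\ref{f:holder} with exponent $2p$ on each $J$ and exponent $\infty$ on each $E_j$. Since $\|J\|_{2p}^p=\|J^p\|_\fr$, this yields
\[
\|W-J^p\|_\fr\le\big((1+2\eta/p)^p-1\big)\|J^p\|_\fr\lesssim\eta\|J^p\|_\fr .
\]
As $J^{2p}=\exp(K)$, the second part of Fact~\ref{f:holder} gives $\|\widetilde\rho_t-\rho_t\|_1\lesssim\eta$.

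Now apply Fact~\ref{f:mmw} with $X_t=\eta H(q_t)/\Lambda$ and $w=O(\eta)$. Since $\log d\le\eta^2T$,
\[
\frac1T\sum_te^\top H(q_t)e\le\frac1T\sum_t\langle H(q_t),\rho_t\rangle+O(\eta\Lambda)\le\frac1T\sum_t\langle H(q_t),\widetilde\rho_t\rangle+O(\eta\Lambda).
\]
By \eqref{eq:HL}, it remains to show that $|\cL_q[z^\top(\widetilde\rho_t-M_t)z]|\lesssim\eta\Lambda$ for \emph{every} $\Lambda$-bounded $q$. By \eqref{eq:LS}, the points outside $\mathcal E$ contribute at most
\[
\eta\Big(\langle S(q),\widetilde\rho_t\rangle+\E_0\Big[|\kappa(z,q)|\frac{z^\top\widetilde\rho_tz}q\Big]\Big)\lesssim\eta\Lambda .
\]
On $\mathcal E$ we use $|z^\top(\widetilde\rho_t-M_t)z|/q\le d/\alpha$. By part (ii), Cauchy--Schwarz and $\E_0[\kappa(z,q)^2]\lesssim1$, these points contribute $O(\eta)$.
\end{proof}

\subsection{Stage 1: Bounding the Outliers' Second Moment}

\begin{lemma}\label{lem:stage1}
At the end of Stage 1, $q_*$ is admissible, $q_*(0)=1$, and $\|S(q_*)\|_\op\le\Lambda_0$.
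\end{lemma}
\begin{proof}
An iteration of the while loop adds a positive semidefinite matrix of trace $100/\Lambda$ to the quadratic part of $q_*$. These traces sum to at most $200/\Lambda_0\le1$, so all polynomials of this stage are admissible with constant term $1$.

We show that $\|S(q_*)\|_\op\le\Lambda$ is an invariant. It holds initially because $\|z\|^2/q_*\le d$. Suppose that it holds at the start of an iteration. The $q_t$ increase pointwise, so the $S(q_t)$ decrease and every $q_t$ is $\Lambda$-bounded. For a unit vector $e$, Lemma~\ref{lem:regret} and \eqref{eq:LS} give
\[
e^\top S(q_T)e\le\frac1T\sum_te^\top S(q_t)e\le\frac1T\sum_t\langle S(q_t),M_t\rangle+C(1+\alpha^2\Lambda).
\]
By $1-1/x\le\log x$ and Jensen's inequality,
\[
\frac1T\sum_t\langle S(q_t),M_t\rangle=\frac\Lambda{100}\sum_t\E_B\Big[\frac{q_t-q_{t-1}}{q_t}\Big]\le\frac\Lambda{100}\log\E_B\Big[\frac{q_T}{q_0}\Big]\le\frac{\Lambda\log101}{100}.
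\]
The last step uses $\E_B[q_T/q_0]\le1+(100/\Lambda)\|S(q_0)\|_\op$. The constant $C$ does not depend on $\Lambda_0$. Hence $\|S(q_T)\|_\op\le\Lambda/2$ when $\Lambda_0$ is large and $\alpha$ is small.
\end{proof}

We now fix $\Lambda_0$ and absorb it into the constants.

\subsection{Stage 2: Finding the Certificate}

In Stage 2 we have $q_0=\alpha q_*$ and $q_t=q_0+z^\top A_tz$, with $A_t\succeq0$ and $\tr A_t\le1$. By Lemma~\ref{lem:stage1}, every $q_t$ is therefore $(\Lambda_0/\alpha)$-bounded. The next lemma controls the last term of the certificate, with $R$ in place of $r$.

\begin{lemma}\label{lem:stage2}
The polynomials of Stage 2 satisfy $\frac1T\sum_{t=1}^T\cL_{q_t}[(u^\top z)^2-q_t]\le C\sqrt\alpha$.
\end{lemma}
\begin{proof}
By the update rule,
\begin{equation}\label{eq:three}
(u^\top z)^2-q_t=\big((u^\top z)^2-z^\top M_tz\big)+\frac{1-\alpha^3}{\alpha^3}(q_t-q_{t-1})-q_0 .
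\end{equation}
We apply $\cL_{q_t}$ to each of the three terms and average over $t$.

\emph{First term.} Lemma~\ref{lem:regret} with $\Lambda=\Lambda_0/\alpha$ bounds the average by $O(\alpha)$.

\emph{Second term.} Define the potential
\[
\Psi(q):=\E_B\Big[\log\frac q{q_0}\Big]+\E_0\Big[\int_{q_0(z)}^{q(z)}\frac{\kappa(z,y)}y\,dy\Big].
\]
For the outliers we use $(q_t-q_{t-1})/q_t\le\log(q_t/q_{t-1})$. For the Gaussian part, let $y$ lie between $q_{t-1}(z)$ and $q_t(z)$. Then $y\ge\alpha$, so \eqref{eq:kappa} gives
\[
|\partial_y(\kappa(z,y)/y)|\lesssim\alpha^{-2}\exp\big(C(|u^\top z|+\sqrt{q_{t-1}+q_t})\big).
\]
Moreover $q_t-q_{t-1}=\alpha^3z^\top(M_t-A_{t-1})z$ has $L^4$ norm $O(\alpha^3)$ under $\cN(0,I)$. By Cauchy--Schwarz,
\[
\E_0\Big|\frac{\kappa(z,q_t)}{q_t}(q_t-q_{t-1})-\int_{q_{t-1}}^{q_t}\frac{\kappa(z,y)}y\,dy\Big|\lesssim\alpha^{-2}\alpha^6 .
\]
Together these give $\cL_{q_t}[q_t-q_{t-1}]\le\Psi(q_t)-\Psi(q_{t-1})+O(\alpha^4)$.

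We have $\Psi(q_0)=0$. By $\log(1+x)\le x$ and \eqref{eq:kappa}, $\Psi(q_T)\le\langle S(q_0),A_T\rangle+O(1/\alpha)\lesssim1/\alpha$. After telescoping, the average of the second term is at most $O(\alpha^{-4}/T+\alpha)=O(\alpha)$.

\emph{Third term.} The functions $q_0$ and $q_t$ are even, so in $\cL_{q_t}[q_0]$ we may replace $\kappa$ by its even part in $z$. Since $\cosh\ge1$ and $r\le R$,
\[
\frac{\kappa(z,y)+\kappa(-z,y)}2\ge\frac{1-\eps}\eps e^{-R^2/2}\big(1-e^{R\sqrt y}\big)\ge-C\sqrt y\,e^{R\sqrt y}.
\]
The outliers contribute a nonnegative amount to $\cL_{q_t}[q_0]$, and $q_0/\sqrt{q_t}\le\sqrt{q_0}=\sqrt{\alpha q_*}$. Therefore
\[
-\cL_{q_t}[q_0]\le C\sqrt\alpha\,\E_0\big[\sqrt{q_*}\,e^{R\sqrt{q_t}}\big]\lesssim\sqrt\alpha .\qedhere
\]
\end{proof}

\subsection{Combining Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:cond} we may assume Condition~\ref{cond}. Let $h=\frac1T\sum_t\E_{P^*}[z/\sqrt{q_t}]$, with the $q_t$ of Stage 2. Part (iii) and Lemma~\ref{lem:good}(b) give $\|\widehat h-h\|\lesssim\alpha\eps$.

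We first bound the length of the step. Let $e$ be a unit vector. The function $e^\top z/\sqrt{q_t}$ is odd, so it has mean zero under $\cN(0,I)$. Also $\E_0[(e^{\mu^\top z-r^2/2}-1)^2]=e^{r^2}-1$. Two applications of Cauchy--Schwarz give
\[
\Big|\E_{P^*}\Big[\frac{e^\top z}{\sqrt{q_t}}\Big]\Big|\le\sqrt{\frac{e^{r^2}-1}\alpha}+\eps\sqrt{\|S(q_t)\|_\op}\lesssim\frac R{\sqrt\alpha}.
\]
Hence $\|\Delta\|\lesssim\alpha^{5/2}R$.

\emph{Case 1: $r\le(1-\alpha^2)R$.} Then $\|\mu-\Delta\|\le(1-\alpha^2+C\alpha^{5/2})R\le(1-\alpha^4)R$.

\emph{Case 2: $r>(1-\alpha^2)R$.} Since $b(\eps)\le(1-\gamma/2)R$, we have $r-b(\eps)\ge\gamma R/4$. As $R\lesssim1$,
\[
2(1-\eps)\Phi(r)-1=2(1-\eps)\big(\Phi(r)-\Phi(b(\eps))\big)\ge c\gamma R .
\]
Apply Lemma~\ref{lem:cert} to $q_t$. We have $|F|\le1+(u^\top z)^2/\alpha$ and $|\omega_R(y)-\omega_r(y)|\le(R-r)(\sqrt y+R)e^{R\sqrt y}$. So replacing $\omega_r$ by $\omega_R$ costs $O((R-r)/\alpha)=O(\alpha R)$, and
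\[
u^\top\E_{P^*}\Big[\frac z{\sqrt{q_t}}\Big]\ge c\gamma R-\frac\eps2\cL_{q_t}[(u^\top z)^2-q_t]-C\alpha R .
\]
Average over $t$, and use Lemma~\ref{lem:stage2} and $\eps\le R$. This gives $u^\top\widehat h\ge(c\gamma-C\sqrt\alpha)R$. Since $\sqrt\alpha=\sqrt{c_0}\,\gamma$, the right side is at least $\sqrt\alpha R$ for small $c_0$. Consequently
\[
\|\mu-\Delta\|^2=r^2-2\alpha^3r\,u^\top\widehat h+\|\Delta\|^2\le(1-\alpha^{7/2}+C\alpha^5)R^2\le(1-\alpha^4)^2R^2 .
\]

\emph{Resources.} The numbers $T$, $p$, $k$ and the number of calls are $\poly(L)$, and $m=d\,\poly(L)/\eps^2$. Each polynomial is a combination of $1$, $\|z\|^2$ and $\poly(L)$ squares of linear forms. It can thus be stored and evaluated at cost $d\,\poly(L)$. The products $\widehat K_jU$ and the vector $\widehat h$ are accumulated one sample at a time, without forming any $d\times d$ matrix.
\end{proof}

The next corollary contains Theorem~\ref{thm:stream} as the case $G=\cN(\mu,I)$.

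\begin{corollary}\label{cor:stream}
Theorem~\ref{thm:stream} holds for every inlier distribution $G$ that is $\alpha^3\eps$-good with respect to $\mu$.
\end{corollary}
\begin{proof}
Goodness at $v=0$ shows that each coordinate of $X-\mu$ has second moment at most $2$ under $G$. By Chebyshev's inequality and $\eps\le\eps_0$, each coordinate of a sample from $P$ is within $O(1)$ of that of $\mu$ with probability at least $1/2+c$. Let $\theta$ be the coordinatewise median of $C\log(d/\delta)$ samples. Then $\|\theta-\mu\|\le C\sqrt d$ with probability at least $1-\delta/2$.

Set $\tau=C\sqrt d/R$. While $\tau>1$, run Algorithm~\ref{alg:round} on fresh transformed samples
\[
(X-\theta)/\tau+\sqrt{1-\tau^{-2}}\,g,\qquad X\sim P,\quad g\sim\cN(0,I),
\]
and then update $\theta\gets\theta+\tau\Delta$ and $\tau\gets(1-\alpha^4)\tau$. Finally, output $\theta$.

We claim that $\|\mu-\theta\|\le\tau R$ throughout. If this holds before a round, Lemma~\ref{lem:good}(a) puts the transformed samples in Setting~\ref{set}, with $(\mu-\theta)/\tau$ in the role of $\mu$. Theorem~\ref{thm:round} then gives $\|\mu-\theta-\tau\Delta\|\le(1-\alpha^4)\tau R$, as claimed. There are $O(\alpha^{-4}\log(d/\eps))$ rounds, so all succeed with probability at least $1-\delta/2$. At the end $\tau\le1$, and the error is at most $R=(1+\gamma)b(\eps)$.
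\end{proof}

Likewise, the next corollary contains Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:batch}
There is a constant $c_1>0$ such that Theorem~\ref{thm:main} holds for every inlier distribution that is $c_1\gamma^6\eps$-good with respect to $\mu$ and for which $X-\mu$ is $O(1)$-subgaussian.
\end{corollary}
\begin{proof}
Let $\eps'=(1+c\gamma)\eps$. For small $c$ we have $\eps'\le\eps_0':=(\eps_0+1/2)/2$. We also have $b(\eps')\le(1+\gamma/3)b(\eps)$, because $b$ is Lipschitz on $[0,\eps_0']$ and $b(\eps)\ge\eps$.

By Hoeffding's inequality, with probability at least $1-\delta/3$ there are at most $\eps'n$ outliers. Condition on which samples are inliers. By Lemma~\ref{lem:sample}, their empirical distribution $\widehat G$ is $2c_1\gamma^6\eps$-good with probability at least $1-\delta/3$. The uniform distribution on the dataset dominates $(1-\eps')\widehat G$, so it is an $\eps'$-corrupted version of $\widehat G$.

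Apply Corollary~\ref{cor:stream} with parameters $\eps_0',\eps',\gamma/3,\delta/3$ to independent uniform draws from the dataset. Its goodness hypothesis holds when $c_1$ is small. The error is at most $(1+\gamma/3)^2b(\eps)\le(1+\gamma)b(\eps)$, and the time is $d^2\poly(L)/\eps^2\le nd\,\poly(L)$.
\end{proof}

\section{Robust Linear Regression: Sharp Error in Nearly-Linear Time}\label{sec:reg}

Let $\sigma_y^2=\sigma^2+\|\beta\|^2$ and $w=\beta/\sigma_y$. The reduction in~\cite{DKPP23} keeps only the samples whose label falls in a short random interval. Algorithm~\ref{alg:reg} keeps all samples, which leaves the contamination rate at exactly $\eps$.

\begin{algorithm}[ht]
\caption{Robust Linear Regression}\label{alg:reg}
\begin{algorithmic}[1]
\State $\widehat\sigma_y\gets\mathrm{median}(|y_1|,\dots,|y_n|)/\Phi^{-1}(3/4)$.
\State Compute $\widehat\mu$ from the points $\mathrm{sign}(y_i)X_i$ by Corollary~\ref{cor:batch}, with parameters $\eps,\gamma/2,\delta/2$.
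\State \Return $\widehat\beta=\sqrt{\pi/2}\,\widehat\sigma_y\,\widehat\mu$.
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:reg}
For an inlier $(X,y)$, the law of $Z=\mathrm{sign}(y)X$ is $8\|w\|^2$-good with respect to $\mu=\sqrt{2/\pi}\,w$, and $Z-\mu$ is $O(1)$-subgaussian.
\end{claim}
\begin{proof}
Write $X=gw+X'$, where $g=y/\sigma_y\sim\cN(0,1)$ and $X'\sim\cN(0,I-ww^\top)$ are independent. Then $Z-\mu$ has the law of $(|g|-\sqrt{2/\pi})w+X'$, which is $O(1)$-subgaussian. Since $gw+X'\sim\cN(0,I)$,
\[
D(v)=\psi(v^\top w)\,\E[e^{iv^\top X'}],\qquad\text{where }\psi(t):=\E[e^{it(|g|-\sqrt{2/\pi})}]-\E[e^{itg}].
\]
We have $\psi(0)=\psi'(0)=0$ and $|\psi''|\le2$. So $|\partial_e^j\psi(v^\top w)|\le2\|w\|^2(1+\|v\|^2)$ for $j\le2$. The second factor and its first two directional derivatives have modulus at most $1$. The product rule finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
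We have $\|w\|^2\le c^2\gamma^6\eps$. For small $c$, Claim~\ref{cl:reg} and Corollary~\ref{cor:batch} with $\eps_0=1/4$ give $\|\widehat\mu-\mu\|\le(1+\gamma/2)b(\eps)$ with probability at least $1-\delta/2$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\delta/2$ the empirical distribution function of the $|y_i|$ is uniformly within $2\eps$ of that of $\sigma_y|g|$. Then $\widehat\sigma_y=(1+O(\eps))\sigma_y=(1+O(\eps))\sigma$. Since $\beta=\sqrt{\pi/2}\,\sigma_y\mu$,
\[
\|\widehat\beta-\beta\|\le\sqrt{\frac\pi2}\,\widehat\sigma_y\|\widehat\mu-\mu\|+\Big|\frac{\widehat\sigma_y}{\sigma_y}-1\Big|\,\|\beta\|\le\Big(1+\frac\gamma2+O(\eps)+O(c\gamma)\Big)\frac\pi2\sigma\eps .
\]
This is at most $(1+\gamma)\frac\pi2\sigma\eps$, because $\eps\le c\gamma$ and $c$ is small.
\end{proof}

The usual two-point argument~\cite{HS93} shows that the constant $\pi/2$ cannot be improved. Take $\|\beta\|=\frac\pi2\sigma\eps$, which Theorem~\ref{thm:reg} allows for small $\eps$. The pointwise maximum of the joint densities for $\beta$ and $-\beta$ has mass
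\[
\E\big[2\Phi(|\beta^\top X|/\sigma)\big]\le1+\sqrt{2/\pi}\;\E|\beta^\top X|/\sigma=1+\eps\le1/(1-\eps).
\]
So the two models have a common $\eps$-corrupted version.

\section{Discussion}

Under Huber contamination, the bias of the univariate median can be approached in any dimension with the optimal order of samples and in nearly-linear time. Some gaps remain. Our exponents of $1/\gamma$ and of the logarithms are large, and we have not optimized them. In particular, we do not know whether error $b(\eps)+O(\sqrt{d/n})$ is attainable in nearly-linear time for every $n$. The algorithm needs to know $\eps$. Finally, the regression result assumes a preliminary estimate, as in~\cite{DKPP23}, and is sharp only to first order in $\eps$.

\appendix
\section{Goodness Condition and Its Sample Complexity}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Assume $\mu=0$, and let $x_1,\dots,x_n$ be the samples. Fix a unit vector $e$, $j\in\{0,1,2\}$ and $\chi\in\{\cos,\sin\}$. Put $a_i=(e^\top x_i)^j$ and
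\[
Y(v)=\sum_{i=1}^n\big(a_i\chi(v^\top x_i)-\E[a_i\chi(v^\top x_i)]\big),\qquad V=\sup_v\frac{|Y(v)|}{1+\|v\|^2}.
\]

\emph{Expectation.} The map $y\mapsto a_i(\chi(y/a_i)-\chi(0))$, taken to be zero if $a_i=0$, is $1$-Lipschitz and vanishes at $0$. Evaluate it at $y=a_iv^\top x_i$. Let $\xi_i$ be independent random signs. For $\varrho\ge1$, symmetrization and the contraction principle~\cite[Theorem~4.12]{LT91} give
\[
\E\sup_{\|v\|\le\varrho}|Y(v)|\lesssim\E\Big|\sum_i\xi_ia_i\Big|+\varrho\,\E\Big\|\sum_i\xi_ia_ix_i\Big\|\lesssim\varrho\sqrt{nd},
\]
since $\E[a_i^2]\lesssim1$ and $\E[a_i^2\|x_i\|^2]\lesssim d$. Summing over dyadic shells, $\E V\lesssim\sum_{l\ge0}4^{-l}2^l\sqrt{nd}\lesssim\sqrt{nd}$.

\emph{Concentration.} We use Yurinskii's martingale argument~\cite{Yur76}. Replacing $x_i$ by $x_i'$ changes $V$ by at most $|a_i|+|e^\top x_i'|^j$. So the $i$-th increment $V_i$ of the Doob martingale of $V$ satisfies $|V_i|\le|a_i|+O(1)$. This bound is $O(1)$-subexponential and independent of $x_1,\dots,x_{i-1}$. Therefore $\E[\exp(sV_i)\mid x_1,\dots,x_{i-1}]\le\exp(Cs^2)$ for $|s|\le c$. It follows that $V\le\E V+O(\sqrt{nt}+t)$ with probability at least $1-\exp(-t)$.

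\emph{All directions.} Take $t=C(d+\log(1/\delta))$ and a union bound over $j$, $\chi$, and $e$ in a $1/4$-net of the sphere of size at most $9^d$. For fixed $v$, the quantity $Y(v)$ is constant, linear or a quadratic form in $e$. Its supremum in absolute value over the sphere is thus at most twice that over the net. Hence $V/n\le\lambda/2$ for all $e$, $j$ and $\chi$, under the assumed bound on $n$.

Up to signs, the two choices of $\chi$ give the real and imaginary parts of $n$ times the change in $\partial_e^jD(v)$ when $G$ is replaced by the empirical distribution. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
(a) The transformation replaces $D(v)$ by $D(v/\tau)\exp(-(1-\tau^{-2})\|v\|^2/2)$. The second factor is the characteristic function of a centered Gaussian with covariance at most $I$. So it and its first two directional derivatives have modulus at most $1$. As $\tau\ge1$, the product rule gives the bound $4\lambda(1+\|v\|^2)$.

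(b) Write $q=a+z^\top Az$. Let $\zeta$ have the Gamma distribution with shape $j/2$ and scale $1$. Given $\zeta$, let $v\sim\cN(0,2\zeta A/a)$. Then
\[
\E_v[e^{iv^\top z}]=\E_\zeta[\exp(-\zeta z^\top Az/a)]=(a/q(z))^{j/2},\qquad \E\|v\|^2=j\tr A/a\le4/\alpha .
\]
For fixed $v$, the expectations of $(e^\top z)^j\exp(iv^\top z)$ under $G$ and under $\cN(\mu,I)$ differ by $(-i\partial_e)^j\big(\exp(iv^\top\mu)D(v)\big)$. This has modulus at most $(1+R)^2\lambda(1+\|v\|^2)$. Average over $v$ and multiply by $a^{-j/2}\le1/\alpha$.
\end{proof}

\end{document}
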